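# Efficient Independent Component Analysis in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study independent component analysis (ICA) with a square mixing matrix, unspecified source distributions and additive Gaussian noise. The noise covariance is either known or completely unknown, and it may be singular. We first estimate the demixing matrix, normalized to have unit rows, at the rate $n^{-1/2}$. We then show that a one-step correction attains the exact local asymptotic minimax bound in the sense of Hájek. The conditions are finite source variances, the usual restrictions on Gaussian sources, and the existence of a density for the observation. The sources need not be smooth. For nonsingular noise and a class of sources that includes the Laplace, the logistic and the finite-variance Student laws, the estimator is also efficient in the sense of the convolution theorem. When the noise is known to be zero and the sources have finite Fisher information, the bound is that of Chen and Bickel for the directions of the rows.

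**Keywords:** Noisy ICA, Empirical Characteristic Function, Influence Function, Semiparametric Model, Local Asymptotic Minimaxity

## 1. Introduction

ICA recovers hidden signals from linear mixtures recorded by sensors, and sensors are rarely free of noise. The standard model that allows for this is

$$X=AS+N,\qquad N\sim \mathcal N(0,\Sigma). \tag{1}$$

Here $A$ is an unknown nonsingular $m\times m$ matrix, $m\ge2$. The components of $S$ are independent with unknown laws $F_1,\dots,F_m$, and $N$ is independent of $S$. We observe independent copies $X^{(1)},\dots,X^{(n)}$ of $X$ and wish to estimate $W=A^{-1}$. We consider two models. In **Model I**, $\Sigma$ is a known nonnegative definite matrix. In **Model II**, $\Sigma$ is an unknown nonnegative definite matrix. In either model $W$ can be identified at most up to the order and scale of its rows (Kagan, Linnik & Rao 1973, Comon 1994, Davies 2004).

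Efficiency is well understood in Model I with $\Sigma=0$. Amari & Cardoso (1997) derived the efficient score. Chen & Bickel (2003, Theorem 6) gave a one-step estimator attaining the bound for sources with finite variance and finite Fisher information, and Chen & Bickel (2006) analyzed a spline version. Rank-based estimators were developed by Ilmonen & Paindaveine (2011) and Hallin & Mehta (2015). Recently, Starck (2025) obtained efficiency by optimally weighting the characteristic function contrast of Eriksson & Koivunen (2003). All of these works use the independence of the components of $WX$, which noise generally destroys.

Methods for noisy ICA fall into two groups. The first maximizes a likelihood under a parametric model for the sources (Moulines, Cardoso & Gassiat 1997, Attias 1999). The second uses statistics from which the noise can be cancelled. These include Gaussian moments (Hyvärinen 1999), estimating functions (Kawanabe & Murata 2000), cumulants (Bonhomme & Robin 2009, Arora et al. 2012) and characteristic functions (Yeredor 2000, Kumar et al. 2024). For the second group, consistency and rates of convergence are available. We know of no earlier estimator shown to attain an efficiency bound in (1) with unspecified sources and general noise. The closest such result we know is that of Bickel & Ritov (1987) for the errors-in-variables model. It has one unknown latent law, for which a complete sufficient statistic exists. With several latent laws and correlated noise, that route to the efficient score is not available.

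Here we give an efficient estimator for Models I and II, assuming finite variances, identifiability and a density for $X$ (Theorem 5). The construction uses familiar tools: an identity for the characteristic function, essentially that of Kumar et al. (2024), and optimal weighting of many moment conditions (Feuerverger & McDunnough 1981, Chamberlain 1987, Carrasco & Florens 2000).

The main work is to prove that nothing is lost by using only this identity. Its least favorable direction corresponds to a formal perturbation of the sources, obtained by Gaussian deconvolution, which need not be a measure. We show that it becomes a true perturbation once an arbitrarily small band-limited variable is added to each source, and that this addition hardly changes the information. For a class of sources we also show that the addition is unnecessary (Theorem 6).

Section 2 gives the initial estimator. Section 3 contains the one-step estimator and the main theorems. Section 4 describes the computation and gives two explicit forms of the bound. Appendices A, B and C contain the remaining proofs.

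We write $|\cdot|$ for the Euclidean or Frobenius norm, $V_j$ for the $j$th row of $V$, and $e_j$ for the $j$th unit vector. The matrix $\mathrm{off}(M)$ is $M$ with its diagonal set to zero. Fourier transforms use the kernel $e^{it^Ty}$, and $L^2_0$ denotes the square integrable functions with mean zero. The constant $C$ may change from line to line.

## 2. A $\sqrt n$-consistent estimator from the empirical characteristic function

We absorb the scales into the sources, so that the rows of $W$ have length one. Put $\theta=(W,\Sigma,F_1,\dots,F_m)$ and

$$Y=WX,\qquad \Omega=W\Sigma W^T .$$

Let $P$ and $\psi$ be the law and the characteristic function of $X$, and let $\chi_k$ be the characteristic function of $S_k$. All source laws in the model have finite variance.

**Definition 1** *The point $\theta$ satisfies the identifiability conditions if no source is constant, at most one source is Gaussian in Model I, and no source is Gaussian in Model II.*

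**Definition 2** *Let $d_2$ be the Mallows (Wasserstein) distance of order two, and put*
$$d(\theta',\theta)=|W'-W|+|\Sigma'-\Sigma|+\sum_k d_2(F_k',F_k).$$
*We write $\theta_n\to\theta$ if $d(\theta_n,\theta)\to0$, at any rate.*

Let $\mathcal C$ be the set of pairs $\gamma'=(V,B)$ in which $V$ has unit rows and $B$ is symmetric with zero diagonal. In Model I we also require $B=\mathrm{off}(V\Sigma V^T)$. The true pair is $\gamma=(W,\mathrm{off}\,\Omega)$. Define

$$D_t(\gamma',\psi)=e^{t^TBt/2}\,\psi(V^Tt)-\prod_{j=1}^m\psi(t_jV_j^T),\qquad t\in\mathbb R^m. \tag{2}$$

Since $Ee^{it^TY}=e^{-t^T\Omega t/2}\prod_k\chi_k(t_k)$, we have

$$D_t(\gamma,\psi)=0\quad\text{for all }t. \tag{3}$$

Let $\psi_n$ be the empirical characteristic function of the data. The initial estimator is a measurable minimizer

$$\tilde\gamma=(\tilde V,\tilde B)\in\operatorname{argmin}_{\gamma'\in\mathcal C}\ \rho(\gamma',\psi_n),\qquad \rho(\gamma',\psi)^2=\int_{|t|\le1}|D_t(\gamma',\psi)|^2dt. \tag{4}$$

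In Model II the search is restricted to $\max|B_{jk}|\le1+n^{-1}\sum_i|X^{(i)}|^2$.

Our constructions commute with $(V,B)\mapsto(\Pi V,\Pi B\Pi^T)$ for signed permutation matrices $\Pi$. In stating results, we always take the rows of our estimates to be ordered and signed so as to be nearest to $W$.

We need local coordinates on $\mathcal C$. Let $z=(\delta,b)$, where $\delta$ has zero diagonal and $b$ is symmetric with zero diagonal. In Model I, $b$ is omitted. Regard $z$ as a vector in $\mathbb R^d$. Define $(V,B)\oplus z=(V',B')$, where $V'$ is $(I+\delta)V$ with its rows normalized, and

$$B'=\mathrm{off}(V'\Sigma V'^T)\ \text{ in Model I},\qquad B'=B+b\ \text{ in Model II}.$$

For nonsingular $V$ this is a smooth chart centered at $(V,B)$. Let $J_t(\gamma',\psi)$ be the derivative of $D_t(\gamma'\oplus z,\psi)$ at $z=0$. Let $\Psi$ be the derivative at $z=0$ of the first component of $\gamma\oplus z$. Thus row $j$ of $\Psi z$ is $(\delta W)_j(I-W_j^TW_j)$.

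**Theorem 3 ($\sqrt n$-Consistency)** *Suppose that $\theta$ satisfies the identifiability conditions and $\theta_n\to\theta$. If the sample of size $n$ is drawn under $\theta_n$, with true pair $\gamma_n$, then $\tilde\gamma-\gamma_n=O_p(n^{-1/2})$.*

**Proof** Let $\psi^{(n)}$ be the characteristic function under $\theta_n$. At each $s$,

$$E|\psi_n(s)-\psi^{(n)}(s)|^2\le 1/n,\qquad E|\nabla\psi_n(s)-\nabla\psi^{(n)}(s)|^2\le C/n. \tag{5}$$

The second derivatives of $\psi_n$ are bounded by $n^{-1}\sum_i|X^{(i)}|^2$, which tends to $E_\theta|X|^2$ in probability. Also $\psi^{(n)}$ and $\nabla\psi^{(n)}$ converge to $\psi$ and $\nabla\psi$. By equicontinuity, $\psi_n\to\psi$ and $\nabla\psi_n\to\nabla\psi$ uniformly on compact sets, in probability.

Since $|\Omega_{jk}|\le E|X|^2$, with probability tending to one the search region contains $\gamma_n$ and lies in a fixed compact set. By (3) and (5),

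$$\rho(\tilde\gamma,\psi_n)\le\rho(\gamma_n,\psi_n)=O_p(n^{-1/2}).$$

Uniform convergence and Lemma 7(1) in Appendix A now give $\tilde\gamma=\gamma_n\oplus z_n$ with $z_n=o_p(1)$. By Taylor's formula, uniformly in $|t|\le1$,

$$D_t(\tilde\gamma,\psi_n)-D_t(\gamma_n,\psi_n)=J_t(\gamma,\psi)z_n+o_p(|z_n|).$$

The left side has $L^2$ norm $O_p(n^{-1/2})$ on the unit ball. By Lemma 7(2), the first term on the right has norm at least $|z_n|/C$. The result follows. ■

**Remark 1:** Kumar et al. (2024) use the sample covariance to cancel the noise. Treating $B$ as a free parameter allows us to obtain the rate $n^{-1/2}$ without fourth moments.

## 3. Construction of an efficient estimator

For a function $a$ on $\mathbb R^m$, let

$$\Xi_t[a]=e^{t^TBt/2}a(t)-\sum_{j=1}^m a(t_je_j)\prod_{l\ne j}\psi(t_lV_l^T).$$

This is the derivative of (2) when the function $t\mapsto\psi(V^Tt)$ is perturbed by $a$. The influence function of $D_t$ is therefore

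$$\xi_t(x;\gamma',\psi)=\Xi_t\big[s\mapsto e^{is^TVx}-\psi(V^Ts)\big].$$

Omitted arguments are the true $(\gamma,\psi)$.

Let $\mathcal T_q=\{t\in2^{-q}\mathbb Z^m:|t|\le q\}$. Stacking real and imaginary parts over a set of frequencies gives real vectors $D$ and $\xi$, and a real matrix $J$ with $d$ columns. Below, $\alpha$ denotes a finitely supported coefficient vector on $\bigcup_q\mathcal T_q$.

By Lemma 7(2) and continuity in $t$, there is a matrix $L_0$, supported on a finite grid, with $L_0J=I$. Let $\mathcal H_0$ be the closure in $L^2(P)$ of $\{\alpha^T\xi:J^T\alpha=0\}$. Define

$$IF=-L_0\xi+\mathrm{Proj}(L_0\xi\mid\mathcal H_0),\qquad \Gamma=E[IF\,IF^T]. \tag{6}$$

**Lemma 4 (Influence function)** *Under the identifiability conditions, $IF$ does not depend on the choice of $L_0$, and the following hold.*

1. *If $J^T\alpha=-u$, then $E(\alpha^T\xi)^2=u^T\Gamma u+E(\alpha^T\xi-u^TIF)^2$. The infimum of the left side over such $\alpha$ is $u^T\Gamma u$.*
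2. *$E[\xi_t\,IF^T]=-J_t\Gamma$ for every $t\in\mathbb R^m$.*
3. *If $g\in L_0^2(P)$ and $E[\xi_tg]=-J_tz$ for all $t$, then $E[IF\,g]=z$.*

**Proof** For every $\alpha$, the vector $\alpha-L_0^TJ^T\alpha$ is annihilated by $J^T$. Hence $\alpha^T\xi+\alpha^TJ\,IF\in\mathcal H_0$. Since $IF\perp\mathcal H_0$, this gives uniqueness, part 1, and part 2 for dyadic $t$. Continuity extends part 2 to all $t$. In part 3, $g\perp\mathcal H_0$, so $E[IF\,g]=L_0Jz=z$. ■

For the estimator, take $q=\max(1,\lfloor\log\log n\rfloor)$ and use the frequencies in $\mathcal T_q$. Let $\hat J=J(\tilde\gamma,\psi_n)$, and let $\hat K$ be the empirical covariance matrix of $\xi(X^{(i)};\tilde\gamma,\psi_n)$. Put

$$\hat H=\hat J^T(\hat K+I/q)^{-1}\hat J,\qquad \hat L=\hat H^{-1}\hat J^T(\hat K+I/q)^{-1},$$

and define

$$(\hat W,\hat B)=\tilde\gamma\oplus\big(-\hat L\,D(\tilde\gamma,\psi_n)\big),\qquad \hat\Gamma=\hat L\hat K\hat L^T. \tag{7}$$

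If an operation is undefined, keep the initial estimate and set $\hat\Gamma=0$.

A loss is *bowl-shaped* if it is nonnegative and its sublevel sets are convex and symmetric about zero.

**Theorem 5 (Efficiency)** *In Model I or Model II, suppose that the sources have finite variances and $\theta$ satisfies the identifiability conditions.*

*(a) Under $\theta$, $\hat\Gamma\to\Gamma$ in probability, and*

$$\sqrt n(\hat W-W)=n^{-1/2}\sum_{i=1}^n\Psi\, IF(X^{(i)})+o_p(1).$$

*(b) Suppose also that $X$ has a Lebesgue density under $\theta$. Let $\mathcal L$ be a bounded, continuous, bowl-shaped loss on $\mathbb R^{m\times m}$, and let $U\sim\mathcal N(0,\Gamma)$. Then*

$$\lim_{r\downarrow0}\ \limsup_{n}\ \sup_{d(\theta',\theta)<r}E_{\theta'}\mathcal L\big(\sqrt n(\hat W-W')\big)\le E\mathcal L(\Psi U). \tag{8}$$

*For every sequence of estimators $T_n$ and every $r>0$,*

$$\liminf_{n}\ \sup_{d(\theta',\theta)<r}E_{\theta'}\mathcal L\big(\sqrt n(T_n-W')\big)\ge E\mathcal L(\Psi U). \tag{9}$$

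Thus $\hat W$ is locally asymptotically minimax in the sense of Hájek (1972). The density condition holds automatically if $\Sigma$ is nonsingular or if every source has a density.

**Proof** The lower bound (9) is proved in Appendix B. For the rest, let $\theta_n\to\theta$ and sample under $\theta_n$. Let $\xi_n,J_n,K_n,H_n,L_n$ be the population quantities on $\mathcal T_q$ under $\theta_n$, and put $\Gamma_n=L_nK_nL_n^T$.

*Step 1: the covariance.* By the Gauss–Markov theorem,

$$u^T\Gamma_nu\le u^TH_n^{-1}u=\min\{\alpha^TK_n\alpha+|\alpha|^2/q:\ J_n^T\alpha=-u\}.$$

Fix $u$ and $\epsilon>0$. By Lemma 4(1), choose $\alpha$ with $J^T\alpha=-u$ and $E(\alpha^T\xi)^2\le u^T\Gamma u+\epsilon$. On any fixed grid, $J_n$ and $K_n$ converge to their values at $\theta$. Hence

$$\alpha_n=\alpha-L_0^T(J_n^TL_0^T)^{-1}(J_n^T\alpha+u)$$

is feasible for large $n$ and tends to $\alpha$. It follows that

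$$\limsup_n u^T\Gamma_nu\le\limsup_n u^TH_n^{-1}u\le u^T\Gamma u. \tag{10}$$

In particular, $H_n^{-1}$ is bounded.

*Step 2: the expansion.* Write $a_n$ for any quantity of the form $Ce^{Cq^2}$, so that $a_n=n^{o(1)}$. The size of $\mathcal T_q$ and the factors $e^{t^TBt/2}$ are at most $a_n$.

Apart from smooth functions of $\gamma'$ and $t$, the entries of $D$, $J$ and $K$ are polynomials in values of the characteristic function and its gradient. Near $\gamma$, the first two derivatives of $D(\cdot,\psi_n)$ and the first derivatives of $J(\cdot,\psi_n)$ and $K(\cdot,\psi_n)$ are $O_p(a_n)$. By (5) and Theorem 3,

$$|\hat J-J_n|+|\hat K-K_n|=O_p(a_nn^{-1/2}).$$

The ridge bounds the inverses $(\hat K+I/q)^{-1}$ and $(K_n+I/q)^{-1}$ by $q$ in operator norm. Together with Step 1, this gives $|\hat L-L_n|=O_p(a_nn^{-1/2})$ and $|L_n|\le a_n$.

Let $\bar\xi_n$ be the sample mean of $\xi_n$. The difference $D(\gamma_n,\psi_n)-\bar\xi_n$ consists of products of at least two errors of the kind bounded in (5). Writing $\tilde\gamma=\gamma_n\oplus z_n$, we obtain

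$$D(\tilde\gamma,\psi_n)=\bar\xi_n+J_nz_n+O_p(a_n/n).$$

Since $L_nJ_n=I$, the step in (7) is $\hat z=-L_n\bar\xi_n-z_n+O_p(a_n/n)$. By smoothness of the charts,

$$(\gamma_n\oplus z_n)\oplus\hat z=\gamma_n\oplus\big(z_n+\hat z+O(|z_n|^2+|\hat z|^2)\big).$$

Therefore, with $W^{(n)}$ the demixing matrix of $\theta_n$,

$$\sqrt n(\hat W-W^{(n)})=-\sqrt n\,\Psi L_n\bar\xi_n+o_p(1). \tag{11}$$

*Step 3: conclusions.* If $\theta_n=\theta$, then (10) and Lemma 4(1) show that $-L_n\xi_n\to IF$ in $L^2(P)$. Step 2 gives $\hat\Gamma-\Gamma_n=o_p(1)$. This proves (a).

For general $\theta_n$, every subsequence has a further subsequence along which $\Gamma_n\to\Gamma'\le\Gamma$. The summands $L_n\xi_n$ are bounded by $a_n=o(\sqrt n)$, so Lindeberg's theorem applies. Along the subsequence, (11) converges in law to $\Psi U'$ with $U'\sim\mathcal N(0,\Gamma')$. Anderson's inequality gives $E\mathcal L(\Psi U')\le E\mathcal L(\Psi U)$. A failure of (8) would produce a sequence $\theta_n\to\theta$ contradicting this. ■

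The neighborhoods in Theorem 5 shrink after $n\to\infty$. The convolution theorem uses instead paths through $\theta$ itself. We consider the paths

$$W_\epsilon=e^{\epsilon\delta}W,\qquad \Sigma_\epsilon=\Sigma+\epsilon A\omega A^T,\qquad dF_{j,\epsilon}\propto(1+\tanh\epsilon h_j)\,dF_j, \tag{12}$$

followed by normalization of the rows. Here $h_j\in L_0^2(F_j)$, $\delta$ has zero diagonal, and $\omega$ is symmetric with zero diagonal, with $\omega=0$ in Model I.

**Theorem 6 (Fisher efficiency)** *Suppose that the sources have finite variances, the identifiability conditions hold, and one of the following is true.*

*(i) The model is Model I with $\Sigma=0$, and each source has an absolutely continuous density with finite Fisher information.*

*(ii) The model is Model I or II, $\Sigma$ is nonsingular, and each source has a density $r_j$ such that*

$$r_j(x+y)\le Ce^{C|y|}r_j(x)\ \text{ for all }x,y,\qquad \log|\chi_j(s)|=o(s^2)\ \text{ as }|s|\to\infty. \tag{13}$$

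*Then $\hat W$ is regular along the paths (12), and $\Psi\,IF$ is the efficient influence function. Every estimator that is regular along these paths has a limit law equal to that of $\Psi U$ convolved with a probability measure.*

**Proof** By fact (F3) in Appendix B, the paths are differentiable in quadratic mean. Their scores have the form

$$g=\dot l^Tz+\sum_jE[h_j(S_j)\mid X],$$

where $z$ is the velocity of $\gamma$ and $\dot l$ is the score for fixed source laws. Differentiating (3) along a path gives $E[\xi_tg]=-J_tz$. Hence $E[IF\,g]=z$ by Lemma 4(3). Regularity follows from Theorem 5(a) and Le Cam's third lemma.

By the convolution theorem (van der Vaart 1998, Theorem 25.20), it remains to show that each $u^TIF$ lies in the closure of these scores. Put $g_0=u^TIF-\dot l^T\Gamma u$. By Lemmas 4(2) and 7(3), the function $a(t)=E[g_0e^{it^TY}]$ has the form (16).

In case (i), $\Omega=0$, and (16) says that $g_0=\sum_jE[g_0\mid S_j]$. In case (ii), Lemma 8 in Appendix C shows that $g_0$ is an $L^2$ limit of sums $\sum_jE[h_j(S_j)\mid X]$. ■

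**Remark 2:** (i) Condition (13) holds for the Laplace and logistic laws and for Student's $t$ with more than two degrees of freedom. Bounded, discrete and one-sided sources in nonsingular noise are covered by Theorem 5, but not by Theorem 6. (ii) The matrix $\Gamma$ is allowed to be singular in Theorem 5. (iii) Chen & Bickel (2003) also estimate a length for each row, fixed by the median of $|S_k|$. In Model II that median need not be identifiable, and we do not estimate it. Our comparison with their theorem concerns the directions of the rows.

## 4. Realization of the estimator and two examples

The procedure is summarized in Figure 1. It needs no density estimation and no sample splitting. The choice of $q$ is made for the asymptotic argument, and the first step is a nonconvex minimization. We make no claim about running time or small-sample performance.

> **Input:** the data, and $\Sigma$ in Model I.
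>
> 1. Minimize (4) to obtain $\tilde\gamma$.
> 2. Evaluate $D$, $\hat J$ and $\hat K$ at $\tilde\gamma$ on the grid $\mathcal T_q$.
> 3. Take the step (7).
>
> **Output:** $\hat W$ and $\hat\Gamma$.

*Figure 1: The one-step estimator for noisy ICA.*

The bound has a familiar form whenever the score $\dot l$ exists. Let $l^*$ be the projection of $\dot l$ on the closed span of the real and imaginary parts of the $\xi_t$. This span is $\mathcal H_0\oplus\mathrm{span}(IF)$. Since $E[\xi\,\dot l^T]=-J$, we have $l^*\perp\mathcal H_0$ and $E[IF\,l^{*T}]=I$. Hence

$$\Gamma^{-1}=E[l^*l^{*T}],\qquad IF=\Gamma l^* .$$

If $\Omega$ is diagonal, the orthogonal complement of that span in $L_0^2(P)$ consists of the additive functions of $Y$. In this case, let $\phi_k$, $I_k$, $\mu_k$ and $\sigma_k^2$ be the negative logarithmic derivative of the density, the Fisher information, the mean and the variance of $Y_k$.

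**No noise.** In case (i) of Theorem 6, the component of $l^*$ for $\delta_{jk}$ is $-\phi_j(S_j)(S_k-\mu_k)$. Up to sign and centering, this is the off-diagonal efficient score of Chen & Bickel (2003). For $j\ne k$, the asymptotic variance of $\sqrt n(\hat WA)_{jk}$ is

$$\frac{I_k\sigma_j^2}{I_jI_k\sigma_j^2\sigma_k^2-1}.$$

**Unknown noise.** Consider Model II at a point where $\Omega$ is diagonal and nonsingular, with arbitrary non-Gaussian sources of finite variance. In the coordinates of (12), the projected scores for $\delta_{jk}$ and $\omega_{jk}$ are

$$-\phi_j(Y_j)\{Y_k-\mu_k-\Omega_{kk}\phi_k(Y_k)\}\quad\text{and}\quad\phi_j(Y_j)\phi_k(Y_k).$$

Projecting out the second leaves $-\phi_j(Y_j)\{Y_k-\mu_k-\phi_k(Y_k)/I_k\}$. These residuals are mutually orthogonal, so the asymptotic variance of $\sqrt n(\hat WA)_{jk}$ is

$$\frac{I_k}{I_j(I_k\sigma_k^2-1)}.$$

Since $I_j\sigma_j^2>1$, this is strictly larger than the preceding expression evaluated for $Y$. The difference is the cost of not knowing that $\Omega$ is diagonal.

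## 5. Conclusion

We have extended efficient ICA from noiseless observations to Gaussian noise with known or unknown covariance. Under finite variances, identifiability and the existence of a density for $X$, the one-step estimator attains the local asymptotic minimax bound, with no smoothness condition on the sources. Under the conditions of Theorem 6 it also attains the convolution bound.

We have not determined whether the two bounds agree for all sources in nonsingular noise. Models with more sources than sensors are also left open.

## Appendix A

Given $z=(\delta,b)$, write $\Psi z=GW$, so that $\mathrm{off}(G)=\delta$. Put $\omega=0$ in Model I and $\omega=b-\mathrm{off}(G\Omega+\Omega G^T)$ in Model II. Then $\gamma$ has velocity $z$ along (12). When all $h_j=0$, the characteristic function of $WX$ along this path is

$$E\exp(it^Te^{-\epsilon\delta}S)\,\exp\{-t^T(\Omega+\epsilon\omega)t/2\}.$$

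The identity (3) for this expression is algebraic, so it holds even when $\Omega+\epsilon\omega$ is not nonnegative definite. Differentiating at $\epsilon=0$ gives

$$J_tz=-\Xi_t[\dot\psi_z],\qquad \dot\psi_z(t)=-E[it^T\delta S\,e^{it^TY}]-\tfrac12t^T\omega t\,Ee^{it^TY}. \tag{14}$$

**Lemma 7** *Under the identifiability conditions, the following hold.*

1. *If $\gamma'\in\mathcal C$ and $D_t(\gamma',\psi)=0$ for $|t|\le1$, then $\gamma'$ is a signed permutation of $\gamma$.*
2. *If $J_tz=0$ for $|t|\le1$, then $z=0$.*
3. *Suppose $g\in L_0^2(P)$ and $E[\xi_tg]=-J_tz$ for all $t$. Put $a(t)=E[ge^{it^TY}]-\dot\psi_z(t)$ and*

$$v_j(s)=e^{\Omega_{jj}s^2/2}\,E\big[\{g+is(\delta ES)_j\}e^{isY_j}\big]. \tag{15}$$

*Then*

$$a(t)=e^{-t^T\Omega t/2}\sum_jv_j(t_j)\prod_{l\ne j}\chi_l(t_l). \tag{16}$$

**Proof** Near zero, $\lambda_k=\log\chi_k$ is twice continuously differentiable. A characteristic function that agrees near zero with a Gaussian one is Gaussian. Hence, for non-Gaussian $S_k$, $\lambda_k''$ is not constant in any neighborhood of zero.

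*Part 1.* Let $\gamma'=(V,B)$ and $M=VA$. Taking logarithms and mixed derivatives gives, for $i\ne j$ and small $t$,

$$\sum_kM_{ik}M_{jk}\lambda_k''\big((M^Tt)_k\big)=(V\Sigma V^T)_{ij}-B_{ij}. \tag{17}$$

We first show that $M$ is nonsingular. In Model I the right side is zero. Taking $t=0$ shows that $M\,\mathrm{Cov}(S)M^T$ is diagonal, and its diagonal is positive.

In Model II, suppose that $c^TV=0$ with $c\ne0$. Taking $t=sc$ in (2) gives $\prod_j\psi(sc_jV_j^T)=e^{s^2c^TBc/2}$ for small $s$. The left side is the characteristic function of a sum of independent variables, one of which is a nonzero multiple of a source. The sum is Gaussian, so that source is Gaussian by Cramér's theorem. This is a contradiction.

The arguments of the $\lambda_k''$ in (17) can therefore be varied separately. So each column of $M$ belonging to a non-Gaussian source has exactly one nonzero entry. If there is a Gaussian source, we are in Model I, where $M$ is an orthogonal matrix up to row and column scaling. The remaining column then has one nonzero entry too.

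Since $V$ and $W$ have unit rows, $M$ is a signed permutation. Finally, (17) gives $B=\mathrm{off}(V\Sigma V^T)$.

*Part 2.* For small $t$, (14) gives

$$J_tz=\Big(\prod_jEe^{it_jY_j}\Big)\Big[\sum_{j\ne k}\delta_{jk}t_j\{\lambda_k'(t_k)-\lambda_k'(0)\}+\tfrac12t^T\omega t\Big].$$

If this vanishes, then $\delta_{jk}\lambda_k''(t_k)+\delta_{kj}\lambda_j''(t_j)+\omega_{jk}=0$ near zero for $j\neq k$. Thus $\delta_{jk}=0$ whenever $S_k$ is not Gaussian. In Model II this gives $\delta=0$ and then $\omega=0$. In Model I, each pair contains a non-Gaussian source, say $S_k$, and then $\delta_{kj}\lambda_j''(0)=0$ gives $\delta_{kj}=0$ as well.

*Part 3.* We have $E[\xi_tg]=\Xi_t[s\mapsto Ege^{is^TY}]$. So (14) gives $\Xi_t[a]=0$. This is (16) with $v_j(s)=e^{\Omega_{jj}s^2/2}a(se_j)$. Formula (15) follows because $\omega_{jj}=0$ and $(\delta S)_j$ is independent of $Y_j$. ■

## Appendix B

This appendix proves (9). We abbreviate "differentiable in quadratic mean" to DQM and use three facts.

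**(F1)** A measurable image of a DQM family is DQM, and its score is the conditional expectation of the original score (van der Vaart 1998, Lemma 25.34).

**(F2)** Suppose a parametric family is DQM at zero with nonsingular information $I_0$, and a parameter has derivative $\Lambda$ there. For any estimator and any neighborhood of zero, the lower limit of the maximal $\sqrt n$-scaled bowl-shaped risk is at least the expected loss under $\mathcal N(0,\Lambda I_0^{-1}\Lambda^T)$ (van der Vaart 1998, Theorem 8.11).

**(F3)** Let $\delta(u)$, $\omega(u)$ and $h_{j,u}\in L_0^2(F_j)$ be linear in a Euclidean parameter $u$. Let $S^u$ have independent components with laws proportional to $(1+\tanh h_{j,u})\,dF_j$. Then the law of $e^{-\delta(u)}S^u+\mathcal N(0,\Omega+\omega(u))$ is DQM at zero in each of two cases:

- $\Omega$ is nonsingular;
- $\omega=0$ and the sources have finite Fisher information.

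To check (F3), note that the tilted source laws are DQM with scores $h_{j,u}$ (van der Vaart 1998, Example 25.16).

In the first case, the conditional law given $S^u=s$ is a smooth Gaussian family. Its root density changes in $L^2$ by at most $C(1+|s|)|u|$. Dominated convergence gives DQM of the joint law, and (F1) applies.

In the second case, let $f$ be the root density of $S$. The maps $f\mapsto f(e^\delta\,\cdot)$ are unitary and strongly continuous on $L^2$. By independence, $y_k\partial_jf\in L^2$ for $j\ne k$. Integrating along $s\mapsto e^{s\delta}y$ gives

$$f(e^\delta y)=f(y)+\nabla f(y)^T\delta y+o(|\delta|)\quad\text{in }L^2 .$$

Thus the law of $e^{-\delta(u)}S^u$ is DQM, and (F1) applies again.

**Proof of (9).** The claim is trivial if $\Gamma=0$. Otherwise, for $u$ in the range of $\Gamma$, put $g=u^TIF$ and $z=\Gamma u$. Let $\delta$ and $\omega$ correspond to $z$ as in Appendix A. By Lemma 4(2), Lemma 7(3) applies. The resulting functions $a$ and $v_j$ are linear in $u$.

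*Step 1: smoothing the sources.* Kernels with compactly supported Fourier transform are a standard tool in deconvolution (Fan 1991). Let $\kappa$ be the convolution of the densities proportional to $(\sin x/x)^4$ and $(1+x^2)^{-2}$. It is symmetric with finite variance, and its characteristic function $\kappa^*$ has compact support. From the second factor it inherits

$$|\kappa'|\le2\kappa,\qquad \kappa(x-y)\le4(1+y^2)^2\kappa(x). \tag{18}$$

Let $Z$ have independent components with density $\kappa$. Let $Z'$ be standard normal in Model II and zero in Model I. Take $Z$, $Z'$ and $Y$ independent, and for $R\ge1$ put $\zeta=(Z+Z')/R$.

Define $\theta_R$ by keeping $W$, replacing $S$ by $S+Z/R$, and adding $AZ'/R$ to the noise. Then $\theta_R\to\theta$ as $R\to\infty$, and under $\theta_R$ the vector $WX$ has the law of $Y+\zeta$.

Put $\kappa_R(x)=R\kappa(Rx)$. The new sources have densities $r_{j,R}=F_j*\kappa_R$. These inherit (18) with constants depending on $R$, so they have finite Fisher information.

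*Step 2: the formal perturbation becomes a score.* Fix $R$. Let $k_0$ and $k_1$ be the real functions with Fourier transforms

$$e^{\Omega_{jj}s^2/2}\kappa^*(s/R)\quad\text{and}\quad is\,e^{\Omega_{jj}s^2/2}\kappa^*(s/R).$$

Since $\kappa^*$ has compact support, each is the convolution of $\kappa_R$ with a Schwartz function. By (18), $|k_0|+|k_1|\le C\kappa_R$. By (15), the function

$$\nu_j(x)=E\big[g\,k_0(x-Y_j)+(\delta ES)_j\,k_1(x-Y_j)\big]$$

has Fourier transform $v_j(s)\kappa^*(s/R)$. In particular, $\int\nu_j=0$. The Cauchy–Schwarz inequality gives

$$\nu_j(x)^2\le C\,E[(1+g^2)\kappa_R(x-Y_j)]\;E\kappa_R(x-Y_j).$$

The last factor is $r_{j,R}$ convolved with $\mathcal N(0,\Omega_{jj})$. By (18) it is at most $Cr_{j,R}(x)$. Hence $\int\nu_j^2/r_{j,R}<\infty$, and $h_{j,u}=\nu_j/r_{j,R}$ belongs to $L_0^2(r_{j,R})$.

*Step 3: the least favorable family.* Apply (F3) at $\theta_R$ with these $\delta(u)$, $\omega(u)$ and $h_{j,u}$. In Model II the noise at $\theta_R$ is nonsingular, and in Model I we have $\omega=0$. So the family lies in the model for small $u$ and is DQM. It is continuous at $u=0$ in the distance $d$, because the tilts are bounded. Its normalized demixing matrix has derivative $\Psi\Gamma$.

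We find its score by differentiating the characteristic function of $WX$. By (16), tilting the sources contributes $a(t)Ee^{it^T\zeta}$. Changing $\delta$ and $\omega$ contributes

$$\dot\psi_z(t)\,Ee^{it^T\zeta}-Ee^{it^TY}\,E\big[it^T\delta(Z/R)\,e^{it^T\zeta}\big].$$

Put $s_\delta(Z)=\sum_{j\ne k}\delta_{jk}(\kappa'/\kappa)(Z_j)Z_k$, which is square integrable with mean zero. After integration by parts in $Z$, the sum of the two contributions is

$$E\big[\{g+s_\delta(Z)\}e^{it^T(Y+\zeta)}\big].$$

By uniqueness of Fourier transforms, the score in direction $u$ is

$$E[\,g+s_\delta(Z)\mid Y+\zeta\,]. \tag{19}$$

*Step 4: removing the smoothing.* We claim that (19) tends to $g$ in $L^2$ as $R\to\infty$. Conditional expectation is a contraction, so it suffices to treat dense classes.

If $g$ is a bounded Lipschitz function of $Y$, then $g(Y+\zeta)\to g(Y)$ in $L^2$. Hence $E[g\mid Y+\zeta]\to g$.

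If $s$ is bounded with $Es(Z)=0$, and $p$ is the density of $Y$, then

$$E\big|E[s(Z)\mid Y+\zeta]\big|=\int\big|E[s(Z)\{p(y-\zeta)-p(y)\}]\big|\,dy\to0$$

by continuity of translation in $L^1$. Boundedness gives convergence in $L^2$, and the claim follows.

Consequently the information $I_R$ of the family tends to $\Gamma$ on the range of $\Gamma$. It is nonsingular there for large $R$. Given $r>0$, take $R$ so large that $d(\theta_R,\theta)<r$. By (F2), the left side of (9) is at least the expected loss under $\mathcal N(0,\Psi\Gamma I_R^{-1}\Gamma\Psi^T)$. Letting $R\to\infty$ proves (9). ■

## Appendix C

**Lemma 8** *Suppose that $\Omega$ is nonsingular and (13) holds. Let $g_0\in L_0^2(P)$, and suppose that $a(t)=E[g_0e^{it^TY}]$ has the form (16), with $v_j(s)=e^{\Omega_{jj}s^2/2}a(se_j)$. Then $g_0$ is an $L^2(P)$ limit of sums $\sum_jE[h_j(S_j)\mid Y]$ with $h_j\in L_0^2(F_j)$.*

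**Proof** Rescale the coordinates so that $Q=\Omega^{-1}$ has unit diagonal. Put $\varrho=\max_{j\ne k}|Q_{jk}|<1$. Below, $\epsilon>0$ is small depending on $\varrho$, and $\sigma$ is large depending on $\epsilon$ and $\Omega$.

Let $r(y)=\prod_jr_j(y_j)$. By (13), the density $p$ of $Y$ lies between two positive multiples of $r$. We therefore work in $L^2(dy/r)$ and $L^2(dy_j/r_j)$. The symbols $\|\cdot\|$ and $\|\cdot\|_j$, applied to a Fourier transform, denote the norm of the original function in these spaces. Three properties will be used.

- Translation by $y$ is strongly continuous and has norm at most $Ce^{C|y|}$.
- Suppose a multiplier is the exponential of a real quadratic polynomial with negative definite quadratic part. Its operator norm is at most $C$ times its supremum, where $C$ depends only on that part and on $r$. Indeed, the multiplier acts by convolution with a modulated Gaussian.
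- If all coordinates but the $j$th are fixed, then $\|a\|_j\le\|a\|<\infty$, by the Cauchy–Schwarz inequality.

*Step 1: growth of $v_j$.* At $t=sQe_j$ we have $t_j=s$, $t^T\Omega t=s^2$, and $|t_k|\le\varrho|s|$ for $k\ne j$. By (13), $\prod_{k\ne j}|\chi_k(t_k)|\ge e^{-\epsilon s^2}$ for large $|s|$. Solving (16) for $v_j(s)$ gives, for large $|s|$,

$$|v_j(s)|\le e^{\epsilon s^2}\Big(Ce^{s^2/2}+m\max_k\sup_{|s'|\le\varrho|s|}|v_k(s')|\Big).$$

Let $M(x)=\max_j\sup_{|s|\le x}|v_j(s)|e^{-(1/2+\epsilon)s^2}$, which is finite by continuity. If $(1+2\epsilon)\varrho^2<1$, the last inequality gives $M(x)\le C+M(x)/2$. Hence

$$|v_j(s)|\le Ce^{(1/2+\epsilon)s^2}. \tag{20}$$

*Step 2: a weighted bound.* Put $w_\tau(s)=e^{-\sigma^2(s-\tau)^2/2}$. We claim that

$$\|v_jw_\tau\|_j\le Ce^{(1/2+2\epsilon)\tau^2}. \tag{21}$$

For bounded $\tau$ this follows from the definition of $v_j$ and the multiplier bound.

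For large $|\tau|$, use (16) on the line $t=\tau Qe_j+(s-\tau)e_j$. On this line only $t_j=s$ varies, and

$$v_j(s)\prod_{k\ne j}\chi_k(t_k)=e^{t^T\Omega t/2}a(t)-\chi_j(s)\sum_{k\ne j}v_k(t_k)\prod_{l\ne j,k}\chi_l(t_l).$$

Here $t^T\Omega t=\tau^2+2\tau(s-\tau)+\Omega_{jj}(s-\tau)^2$. For large $\sigma$, the multiplier $w_\tau(s)e^{t^T\Omega t/2}$ has supremum at most $e^{(1/2+\epsilon)\tau^2}$. Also $\|\chi_jw_\tau\|_j\le C$, and (20) bounds the coefficients $v_k(t_k)$. Dividing by the product on the left proves (21).

*Step 3: truncation in frequency.* Choose a smooth even function $\beta$ with values in $[0,1]$, equal to one on $[-1,1]$ and zero outside $[-1-\epsilon,1+\epsilon]$. Put

$$\beta_R(s)=c\int\beta(\tau/R)\,w_\tau(s)^2\,d\tau,\qquad c=\sigma/\sqrt\pi .$$

This is the Fourier transform of $Rk(Ry)e^{-y^2/(4\sigma^2)}$, where $k$ is a Schwartz function with integral one. These kernels form an approximate identity in $L^1(e^{C|y|}dy)$. Hence

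$$a_R(t)=a(t)\prod_k\beta_R(t_k)\quad\text{satisfies}\quad\|a_R-a\|\to0 .$$

By (21), $v_j\beta_R$ is the transform of $h_jr_j$ for a real function $h_j\in L^2(F_j)$. Its mean is zero because $v_j(0)=0$. The transform of $p\sum_jE[h_j(S_j)\mid Y]$ is

$$a_R'(t)=e^{-t^T\Omega t/2}\sum_jv_j(t_j)\beta_R(t_j)\prod_{k\ne j}\chi_k(t_k).$$

It remains to show that $\|a_R'-a_R\|\to0$. Since $c\int w_\tau(s)^2d\tau=1$, the $j$th term of the difference is

$$c^m\int_{\mathbb R^m}\beta(\tau_j/R)\Big[1-\prod_{k\ne j}\beta(\tau_k/R)\Big]\Big\{e^{-t^T\Omega t/2}\prod_kw_{\tau_k}(t_k)\Big\}\Big\{(v_jw_{\tau_j})(t_j)\prod_{k\ne j}(\chi_kw_{\tau_k})(t_k)\Big\}d\tau .$$

The first factor in braces is a Gaussian multiplier with supremum

$$\exp\{-\tau^T(Q+\sigma^{-2}I)^{-1}\tau/2\}\le\exp\{-(1-\epsilon)\tau^T\Omega\tau/2\}.$$

The second is a tensor product, with norm at most $Ce^{(1/2+2\epsilon)\tau_j^2}$ by (21).

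The integrand vanishes unless $|\tau_j|\le(1+\epsilon)R$ and $|\tau_k|>R$ for some $k\ne j$. Minimizing over the other coordinates shows that, on this set,

$$\tau^T\Omega\tau\ge\frac{\tau_j^2+\tau_k^2}{1+\varrho}\ge\frac{1+(1+\epsilon)^{-2}}{1+\varrho}\,\tau_j^2 .$$

Since $2/(1+\varrho)>1$, for small $\epsilon$ the norm of the integrand is at most $Ce^{-|\tau|^2/C}$. Its integral over $|\tau|>R$ tends to zero. ■
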